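\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Peal}{\mathbb{P}}
\newcommand{\Eeal}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calR}{\mathcal{R}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\supp}{supp}

\title{A Random Walk Proof of Safety for Convex Stochastic Difference Inclusions with Concave Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider difference inclusions driven by i.i.d.\ integrable inputs, where the set-valued map has a convex graph and nonempty values in the state space. Suppose that a nonnegative concave barrier function is at most $\delta$ on the initial set, is at least $\Delta>\delta$ on the unsafe set, and cannot increase from a safe state when the input equals its mean. A theorem of Ghanbarpour and Sankaranarayanan then bounds by $\delta/\Delta$ the probability that some trajectory from a given initial state ever becomes unsafe.

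In this paper, we give a short and elementary proof of that theorem. By choosing one supergradient per time step, we show that the barrier function, truncated at $\Delta$, stays below a single scalar random walk along all trajectories at once. The bound follows from a first-passage estimate for this walk. The proof uses neither measurable set-valued maps nor conditional expectations, and it removes the semicontinuity, closedness, boundedness and measurability assumptions of the original statement.
\end{abstract}

\section{Introduction}
A stochastic difference inclusion $x^+\in G(x,v)$ describes a system exposed to both chance and choice. The input $v$ is random, and an adversary picks the next state from the set $G(x,v)$. The safety problem asks how likely it is that the inputs allow the adversary to reach an unsafe set $X_u$.

Ghanbarpour and Sankaranarayanan~\cite[Theorem~35]{GS} answer this question when $G$ has a convex graph. They take a concave barrier function $B\ge 0$ that is at most $\delta$ on the initial set and at least $\Delta$ on $X_u$. If $B$ cannot increase from a safe state under the mean input $\bar v$, then the probability of ever reaching $X_u$ is at most $\delta/\Delta$. The difficulty is that the trajectory may be chosen after the whole input sequence is known, so $B(x_k)$ need not be a supermartingale. The proof in~\cite{GS} therefore studies the largest value of $B$ attainable at time $k$. It shows that this nested supremum is measurable, using the theory of normal integrands. It then shows that the supremum is jointly concave, is controlled at the mean input, and forms a supermartingale, to which a maximal inequality is applied.

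Our goal is to replace this chain by one deterministic statement. For a fixed initial state $x_0$, we find constant vectors $p_0,p_1,\ldots$ such that
\begin{equation}\label{eq:intro}
\min\{B(x_k),\Delta\}\le B(x_0)+\sum_{j<k}p_j^\top(v_j-\bar v)
\end{equation}
for every $k$ and every trajectory, once a fixed null set of input values is discarded. The adversary has no influence on the right-hand side, which is a nonnegative random walk with independent centered steps. Such a walk reaches $\Delta$ with probability at most $B(x_0)/\Delta$, and this proves the theorem.

Since no supremum is ever integrated, the regularity assumptions of~\cite{GS} are not needed. Apart from elementary probability, we quote only the two textbook facts about supporting hyperplanes that underlie Jensen's inequality. As in~\cite{GS}, the values of $G$ must be nonempty and must lie in the state space. The bound is worded as ``less than'' in~\cite{GS}, although the argument there gives ``at most''. We show that equality can occur, and that the inequality is strict if $\delta>0$ and $\bar v$ lies in the support of the input distribution.

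\subsection{Related Work}
Bounds on exit probabilities through nonnegative supermartingales go back to Ville~\cite{Ville} and Kushner~\cite{Kushner}. Prajna et al~\cite{PJP} developed them into stochastic barrier certificates. For single-valued dynamics, Cosner et al~\cite{Cosner} use Jensen's inequality to check barrier conditions at the mean disturbance, and Chen et al~\cite{Chen} derive barrier bounds by dynamic programming. Teel et al~\cite{Teel} develop Lyapunov theory for stochastic difference inclusions, and Grammatico et al~\cite{Grammatico} study robustness to strictly causal perturbations. The closest work is~\cite{GS}. The theorem is due to its authors, as is the use of a convex graph to preserve concavity under maximization. We know of no other proof of the theorem.

Terms with zero mean have long been used to control a decision maker who knows the future. Examples are the nonanticipativity multipliers of Rockafellar and Wets~\cite{RW} and the gradient penalties of Brown and Smith~\cite{BS}. Beiglb\"ock and Nutz~\cite{BN} use supergradients to obtain pathwise versions of martingale inequalities. Inequality~\eqref{eq:intro} is in the same spirit, and its proof follows the pattern of the extension step in the Hahn--Banach theorem. We have not found~\eqref{eq:intro} in the literature. Its useful feature is that one sequence of constant slopes serves all horizons. The other ingredients are classical. Lemma~\ref{lem:ri} and the truncation of $B$ are standard reductions, and Lemma~\ref{lem:walk} is a special case of Ville's inequality, proved by Kolmogorov's first-passage argument~\cite{Kolmogorov}.

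\medskip\noindent\textbf{Notation.}
We write $\ri W$ for the interior of a convex set $W$ relative to its affine hull, and $\calI_A$ for the indicator of $A$. The support $\supp\mu$ consists of the points all of whose neighborhoods have positive $\mu$-measure. Time indices start at $0$.

\section{Preliminaries}
This section recalls two facts from convex analysis and then defines the system and the reach probability.

\subsection{Convexity Notions}
Let $W\subseteq\Real^m$ be nonempty and convex, and let $z\in\Real^m$.
\begin{itemize}
\item[(F1)] If $z\notin\ri W$, there is a vector $c$ such that $c^\top(w-z)\ge0$ for all $w\in W$, with strict inequality for some $w\in W$; see \cite[Theorems~11.1 and~11.3]{Rock}.
\item[(F2)] If $z\in\ri W$ and $\varphi:W\to\Real$ is concave, there is a vector $p$ such that $\varphi(w)\le\varphi(z)+p^\top(w-z)$ for all $w\in W$; see \cite[Theorem~23.4]{Rock}.
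\end{itemize}

\subsection{Stochastic Difference Inclusion}
Given nonempty sets $\calX\subseteq\Real^n$ and $\calV\subseteq\Real^m$, consider the system
\begin{equation}\label{eq:sys}
\Sigma:\quad x^+\in G(x,v),\qquad x\in\calX,\ v\in\calV .
\end{equation}

\begin{assum}\label{ass:G}
Each $G(x,v)$ is a nonempty subset of $\calX$, and the graph $\{(x,v,y):y\in G(x,v)\}$ is convex.
\end{assum}

\begin{assum}\label{ass:v}
The inputs $v_0,v_1,\ldots$ are i.i.d.\ $\calV$-valued random vectors on $(\Omega,\mathcal F,\Peal)$, with distribution $\mu$ and finite mean $\bar v$.
\end{assum}

The sets $\calX$ and $\calV$ are convex, being projections of the graph. Both assumptions are in force in~\cite[Theorem~35]{GS}. The inclusion $G(x,v)\subseteq\calX$ is implicit there, since $G$ is iterated and functions on $\calX$ are evaluated at all successors. Example~\ref{ex:inv} shows that it cannot be dropped.

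We first discard a null set of input values so that (F2) applies at $\bar v$.

\begin{lem}\label{lem:ri}
Under Assumptions~\ref{ass:G}--\ref{ass:v}, there is a convex set $W\subseteq\calV$ with $\Peal(v_0\in W)=1$ and $\bar v\in\ri W$.
\end{lem}
\begin{proof}
Let $L$ be an affine subspace of least dimension with $\Peal(v_0\in L)=1$, and put $W=\calV\cap L$. If $\bar v\notin\ri W$, take $c$ from (F1) with $z=\bar v$. Then $c^\top(v_0-\bar v)$ is almost surely nonnegative and has mean zero, so it vanishes almost surely. Hence $\{w\in L:c^\top(w-\bar v)=0\}$ is a proper affine subspace of $L$ with probability one, a contradiction.
\end{proof}

\subsection{Probabilistic Reachability}
\begin{defn}[Trajectory]
A \emph{trajectory} of length $k$ from $x_0$, with inputs $w_0,\ldots,w_{k-1}\in\calV$, is a tuple $(x_0,w_0,x_1,\ldots,w_{k-1},x_k)$ such that $x_{j+1}\in G(x_j,w_j)$ for all $j<k$.
\end{defn}

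By Assumption~\ref{ass:G}, every finite sequence of inputs admits a trajectory from $x_0$. Moreover, the trajectories of a given length from $x_0$ form a convex set.

\begin{defn}[Reach Probability]
For $x_0\in\calX$ and $X_u\subseteq\calX$, let $\calR(x_0)$ be the set of $\omega\in\Omega$ such that, for some $k$, some trajectory from $x_0$ with inputs $v_0(\omega),\ldots,v_{k-1}(\omega)$ ends in $X_u$. The \emph{probability of reaching} $X_u$ from $x_0$ is
\[
\Peal^*(\calR(x_0))=\inf\{\Peal(A):A\in\mathcal F,\ A\supseteq\calR(x_0)\}.
\]
\end{defn}

The set $\calR(x_0)$ is the infinite-horizon event of~\cite[Definition~14]{GS}. Whenever it is measurable, $\Peal^*(\calR(x_0))$ is its ordinary probability.

\section{Concave Barrier Functions}
In this section, we prove the pathwise bound~\eqref{eq:intro}. The argument is deterministic.

\begin{defn}[Barrier Function Candidate]
Let $X_0,X_u\subseteq\calX$ and $\Delta>\delta\ge0$. A function $B:\calX\to\Real_{\ge0}$ is a \emph{barrier function candidate} for $(X_0,X_u)$ if $B\le\delta$ on $X_0$ and $B\ge\Delta$ on $X_u$.
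\end{defn}

The barrier condition of~\cite{GS} involves only the mean input:
\begin{equation}\label{eq:drift}
\sup_{y\in G(x,\bar v)}B(y)\le B(x)\qquad\forall x\in\calX\setminus X_u .
\end{equation}

\begin{lem}[Affine Majorant]\label{lem:main}
Suppose that Assumptions~\ref{ass:G}--\ref{ass:v} hold, and let $W$ be as in Lemma~\ref{lem:ri}. Let $B$ be a concave barrier function candidate satisfying~\eqref{eq:drift}, and put $b=\min\{B,\Delta\}$. For each $x_0\in\calX$ there are $p_0,p_1,\ldots\in\Real^m$ such that, for every $k$, every trajectory of length $k$ from $x_0$ with inputs in $W$ satisfies
\begin{equation}\label{eq:major}
b(x_k)\le s_k:=B(x_0)+\sum_{j<k}p_j^\top(w_j-\bar v).
\end{equation}
In particular, $s_k\ge0$ for all $w_0,\ldots,w_{k-1}\in W$.
\end{lem}
\begin{proof}
The function $b$ is concave, and
\begin{equation}\label{eq:mono}
b(y)\le b(x)\qquad\forall x\in\calX,\ y\in G(x,\bar v).
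\end{equation}
Indeed, this follows from~\eqref{eq:drift} if $x\notin X_u$, and from $b(x)=\Delta$ if $x\in X_u$. Also, \eqref{eq:major} at time $k$ implies $s_k\ge0$, since $b\ge0$ and all inputs admit a trajectory.

For $k=0$, \eqref{eq:major} is clear. Suppose that $p_0,\ldots,p_{k-1}$ have been chosen so that it holds at time $k$. For $w\in W$, define
\[
\varphi(w)=\sup\,\{\,b(x_{k+1})-s_k\,\},
\]
where the supremum runs over all trajectories of length $k+1$ from $x_0$ with $w_0,\ldots,w_{k-1}\in W$ and $w_k=w$. Thus the earlier inputs vary along with the states.

Such trajectories exist and $b(x_{k+1})-s_k\le\Delta$, so $\varphi$ is real-valued. It is also concave: a convex combination of two such trajectories is a trajectory whose last input is the same combination of their last inputs, and $b(x_{k+1})-s_k$ is a concave function of the trajectory because $s_k$ is affine. Finally, $\varphi(\bar v)\le0$, since $w_k=\bar v$ gives $b(x_{k+1})\le b(x_k)\le s_k$ by~\eqref{eq:mono}.

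By (F2), there is $p_k$ with $\varphi(w)\le p_k^\top(w-\bar v)$ for all $w\in W$. This is~\eqref{eq:major} at time $k+1$.
\end{proof}

\section{Random Walks and Safety}
It remains to estimate the chance that the right-hand side of~\eqref{eq:major} reaches $\Delta$.

\begin{lem}[First Passage]\label{lem:walk}
Let $S_k=s+\sum_{j<k}\xi_j$, where $s$ is a constant and the $\xi_j$ are independent and integrable with mean zero. If every $S_k$ is almost surely nonnegative, then $\Peal(\exists k:S_k\ge r)\le s/r$ for all $r>0$.
\end{lem}
\begin{proof}
Let $A_k$ be the event that $k$ is the first index with $S_k\ge r$. These events are disjoint. For $k\le N$, the increment $S_N-S_k$ has mean zero and is independent of $A_k$. Therefore
\begin{align*}
s=\Eeal[S_N]&\ge\sum_{k\le N}\Eeal[S_N\calI_{A_k}]\\
&=\sum_{k\le N}\Eeal[S_k\calI_{A_k}]\ge r\sum_{k\le N}\Peal(A_k).
\end{align*}
Let $N\to\infty$.
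\end{proof}

\begin{thm}\label{thm:main}
Let the system $\Sigma$ in~\eqref{eq:sys} satisfy Assumptions~\ref{ass:G}--\ref{ass:v}, and let $B$ be a concave barrier function candidate for $(X_0,X_u)$ satisfying~\eqref{eq:drift}. Then, for every $x_0\in X_0$,
\[
\Peal^*(\calR(x_0))\le\frac{B(x_0)}{\Delta}\le\frac{\delta}{\Delta}.
\]
\end{thm}
\begin{proof}
Take $p_0,p_1,\ldots$ from Lemma~\ref{lem:main} and set
\begin{equation}\label{eq:S}
S_k=B(x_0)+\sum_{j<k}p_j^\top(v_j-\bar v).
\end{equation}
Outside one null event, all $v_j$ lie in $W$. Then $S_k\ge0$ for all $k$, and a trajectory with $x_k\in X_u$ forces $S_k\ge b(x_k)=\Delta$. Hence, by Lemma~\ref{lem:walk},
\[
\Peal^*(\calR(x_0))\le\Peal(\exists k:S_k\ge\Delta)\le B(x_0)/\Delta.\qedhere
\]
\end{proof}

\begin{rem}
The statement in~\cite{GS} further assumes that $B$ is upper semicontinuous, and that $G$ is locally bounded, closed-valued, upper semicontinuous in $x$ and graph-measurable in $v$. None of this was used, and the measurability results of~\cite{GS} (Lemmas~7, 11 and~12, and the appendix) have no counterpart here. Lemma~\ref{lem:main} takes the place of the concavity and supermartingale results (Lemmas~20, 22, 31 and~33 there). The last two of these apply~\eqref{eq:drift} at successor states that may lie in $X_u$, where it is not assumed. Passing from $B$ to $b$, as in~\eqref{eq:mono}, settles that point.
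\end{rem}

\begin{rem}
Let $\lambda_k^B$ be the supremum of $B(x_k)$ over the trajectories from $x_0$ with inputs $v_0,\ldots,v_{k-1}$. The proof in~\cite{GS} works with the set $\{\sup_k\lambda_k^B\ge\Delta\}$, which contains $\calR(x_0)$. Our bound covers this set too. Indeed, almost surely $\min\{\lambda_k^B,\Delta\}\le S_k$ for all $k$, so it suffices to apply Lemma~\ref{lem:walk} with $r<\Delta$ and let $r\uparrow\Delta$.
\end{rem}

The same walk shows when the words ``less than'' in~\cite{GS} can be taken literally.

\begin{prop}\label{prop:strict}
In the setting of Theorem~\ref{thm:main}, suppose that $\delta>0$ and $\bar v\in\supp\mu$. Then $\Peal^*(\calR(x_0))<\delta/\Delta$ for every $x_0\in X_0$.
\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{app:strict}.
\end{proof}

If $\calV$ is exactly the support of $\mu$, then $\bar v\in\supp\mu$ holds automatically by Lemma~\ref{lem:ri}. Neither hypothesis can be omitted. Strict inequality is impossible for $\delta=0$, and Example~\ref{ex:sharp} attains equality with $\bar v\notin\supp\mu$.

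\section{Examples}
The first example shows that the bound is sharp. The second concerns the requirement $G(x,v)\subseteq\calX$.

\begin{exmp}\label{ex:sharp}
Let $0<\delta<\Delta=1$, $\calX=[0,1]^2$ and $\calV=[0,1]$, and let $\mu$ have mean $\delta$. For $x=(\alpha,\beta)$, define
\begin{align*}
G(x,v)&=\{0\}\times[0,\min\{\alpha,v\}],\\
B(x)&=\beta+\min\{\alpha,\delta\}.
\end{align*}
Take $X_0=\{(1,0)\}$ and $X_u=[0,1]\times\{1\}$. The graph of $G$ is a polytope, and $B$ is a continuous concave barrier function candidate. Condition~\eqref{eq:drift} holds because $B(y)\le\min\{\alpha,\delta\}$ for $y\in G(x,\delta)$. The regularity assumptions of~\cite{GS} hold as well.

From $(1,0)$, the state moves into $\{0\}\times[0,v_0]$ and then stays at the origin. So~\eqref{eq:major} holds with $p_0=1$ and $p_j=0$ for $j\ge1$, and $X_u$ is reachable exactly when $v_0=1$. If $\mu$ is the Bernoulli distribution with mean $\delta$, the reach probability equals $\delta/\Delta$. Mixing in a beta distribution of mean $\delta$ with weight $\varepsilon$ gives $\supp\mu=\calV$ and reach probability $(1-\varepsilon)\delta/\Delta$. Hence the constant in Proposition~\ref{prop:strict} cannot be lowered either.
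\end{exmp}

\begin{exmp}\label{ex:inv}
Let $\calX=\Real_{\ge0}$, $G(x,v)=\{x+v\}$ and $B(x)=x$, with $v$ uniform on $[-10,10]$. Take $X_0=\{1\}$, $X_u=[5,\infty)$, $\delta=1$ and $\Delta=5$. All hypotheses of Theorem~\ref{thm:main} hold except $G(x,v)\subseteq\calX$. The first step already enters $X_u$ with probability $0.3$, which exceeds $\delta/\Delta=0.2$.
\end{exmp}

\section{Conclusion}
Under Assumptions~\ref{ass:G}--\ref{ass:v}, the truncation of a concave barrier function satisfying~\eqref{eq:drift} is dominated by one nonnegative random walk along all trajectories from a given state. This reduces the safety theorem of~\cite{GS} to a supergradient at each step and a first-passage estimate. The slopes $p_k$ are obtained here by an existence argument. Computing them for specific classes of systems would allow information about the inputs beyond their mean to enter the bound.

\appendix
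\section{Strict Inequality}\label{app:strict}
This appendix is not used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
By Theorem~\ref{thm:main}, we may assume that $B(x_0)=\delta$. It suffices to show that the walk~\eqref{eq:S} reaches $\Delta$ with probability less than $\delta/\Delta$. If all its steps vanish almost surely, that probability is zero. Otherwise, let $j$ be the first index whose step does not, and put $Y=S_{j+1}$. Almost surely, $S_0=\cdots=S_j=\delta$ and $Y=\delta+p_j^\top(v_j-\bar v)$. Since $Y$ is nonnegative and nonconstant with mean $\delta$, its essential infimum $a$ satisfies $0\le a<\delta$.

The walk $S'_k=a+S_{j+1+k}-Y$ starts at $a$ and is independent of $Y$. It is almost surely nonnegative. Otherwise, for some $k$ and $\varepsilon>0$, the independent events $S'_k<-\varepsilon$ and $Y<a+\varepsilon$ would both have positive probability, and together they give $S_{j+1+k}<0$.

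By independence, $S$ reaches $\Delta$ with probability $\Eeal[q(Y)]$, where
\[
q(y)=\Peal(\exists k:S'_k\ge\Delta+a-y).
\]
For $y\ge\Delta$ we have $q(y)\le1\le y/\Delta$. For $a\le y<\Delta$, Lemma~\ref{lem:walk} gives
\[
q(y)\le\frac{a}{\Delta+a-y}
=\frac{y}{\Delta}-\frac{(y-a)(\Delta-y)}{\Delta(\Delta+a-y)}.
\]
Thus $q(Y)\le Y/\Delta$ almost surely, with strict inequality when $a<Y<\Delta$. The latter event has positive probability, because $a<\delta<\Delta$ and $\bar v\in\supp\mu$. Therefore $\Eeal[q(Y)]<\Eeal[Y]/\Delta=\delta/\Delta$.
\end{proof}

\end{document}
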